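# How Long Must an Action Be Held? The Order of the Hidden System in Dynamical Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When actions affect rewards through a slowly evolving hidden state, the usual way to evaluate an action is to hold it until the state settles. In Dynamical Linear Bandits with $d$-dimensional actions and settling time $\tau$, doing so in every direction takes $d\tau$ rounds, whatever the order $n$ of the hidden system. We ask how long an action really has to be held, and show that the answer depends on $n$. With unit reward noise, no state noise and $\tau\ge2n$, the minimax regret is, up to logarithmic factors,
$$\min\Big\{T,\ d\sqrt T+\tau+d\tau\,(d/\tau)^{1/(2n+1)}\Big\}.$$
We extend this rate to arbitrary noise levels and refine it in terms of all the eigenvalues of the dynamics. One algorithm attains it without knowing the order or the eigenvalues. Finally, we show that a learner who knows the order need not wait for even one steady state. When actions are charged by their long-run value, the additive $\tau$ becomes $\tau^{4n/(4n+1)}$, and this exponent is optimal.

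## 1. Introduction

Many interventions act slowly. An advertiser who moves budget between platforms may see conversions drift for weeks before the value of the new allocation becomes visible. Mussi, Metelli and Restelli (2023) modelled this situation as a *Dynamical Linear Bandit* (DLB), in which actions drive a hidden linear system and rewards are linear in the state and the action. Their algorithm, DynLin-UCB, holds each action until the system has almost settled and keeps only the last reward. Its guarantee depends on the settling time $\tau$ but, as they emphasize, not on the order $n$ of the system.

Such a guarantee charges a system with one hidden variable as much as a system with a thousand. However, all actions in a DLB act through the same dynamics, so all transients lie in one space of dimension at most $n$. A learner who has watched a few transients to the end might predict the others from their first rounds. The obstacles are that extrapolation amplifies noise, the dynamics are unknown, and the state cannot be reset. We therefore ask: *how long must an action be held, and how does the answer depend on the hidden system?*

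**Contributions.** In Section 2, we define a *dwell time* $W$ from the eigenvalues of the dynamics. It can be polynomially smaller than $\tau$. We prove that regret of order $dW$ is unavoidable, even when the dynamic matrix is known. In Section 3, we give an algorithm that matches this bound without knowing the order or the eigenvalues. This determines the minimax regret for every order. We then show that, for known order, a near-optimal action can be found in $o(\tau)$ rounds, and we identify the optimal exponent. Appendix A contains all proofs.

**Notation.** We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. Polynomials are identified with their coefficient vectors. The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides factors polynomial in $\log T$, $\log d$ and the constant $\kappa$ below. We write $\approx$ for equality up to these factors and a fixed power of $n$.

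## 2. Setting

We first recall the model (Section 2.1), then define the dwell time (Section 2.2) and state the lower bounds (Section 2.3).

### 2.1 Problem Formulation

At each round $t\in[T]$, with $T\ge2$, a possibly randomized learner picks $u_t$ in a compact set $\mathcal U\subset\mathbb R^d$ and observes only $y_t$, where
$$y_t=\langle\omega,x_t\rangle+\langle\theta,u_t\rangle+\eta_t,\qquad x_{t+1}=Ax_t+Bu_t+\epsilon_t\in\mathbb R^n .$$
The parameters $A,B,\omega,\theta,x_1$ are unknown. The steady-state value of an action is $J(u)=\langle h,u\rangle$, where $h=\theta+B^\top(I-A)^{-\top}\omega$. With $J^*=\max_{\mathcal U}J$, the *regret* and *offline regret* of Mussi et al. are
$$R=TJ^*-\sum_{t\le T}y_t,\qquad R^{\rm off}=TJ^*-\sum_{t\le T}J(u_t).$$

**Assumption 2.1 (Noise).** There are $\sigma>0$ and $\nu\ge0$ such that, conditionally on the past and on $u_t$, for all $a$ and $v$,
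$$\mathbb E\exp(a\eta_t+\langle v,\epsilon_t\rangle)\le\exp\big((\sigma^2a^2+\nu^2\|v\|^2)/2\big).$$

**Assumption 2.2 (Stability and Boundedness).** We have $|J|\le1$ on $\mathcal U$. There are $\tau,\kappa\ge1$ such that $A$ has spectral radius at most $1-1/\tau$ and
$$\|\omega^\top A^s\|\le\kappa e^{-s/\tau},\qquad|\omega^\top A^sx|\le\kappa e^{-s/\tau}$$
for every $s\ge0$ and every state $x$ that the noise-free system can reach from $x_1$.

The assumptions of Mussi et al. imply these with $\nu=\sigma$, $\tau=1/(1-\overline\rho)$ and $\kappa=\max\{1,\Omega\overline\Phi,\Omega\overline\Phi X\}$, in their notation. Indeed, a reachable noise-free state is the mean of $x_t$ under a fixed action sequence. We allow different levels for the two noises, and we allow unbounded state noise. The learner knows $T,\sigma,\nu,\tau,\kappa$. We set
$$\sigma_L=\sigma+\kappa\nu\min\{L,2\tau\},\qquad\bar\sigma=\sigma+2\kappa\nu\tau .$$

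### 2.2 The Dwell Time

Let $\lambda_1,\dots,\lambda_n\in\mathbb C$ be the eigenvalues of $A$, with multiplicity. Put $\tau_k=1/|1-\lambda_k|\le\tau$, ordered so that $\tau_1\ge\dots\ge\tau_n$, and let $P_j=\tau_1\cdots\tau_j$. The *dwell time* is
$$W=\max_{j\in[n]}\ \max\Big\{1,\ (d\sigma^2P_j^2)^{\frac1{2j+1}},\ (d\nu^2P_j^2)^{\frac1{2j-1}}\Big\}.\tag{1}$$

To interpret (1), suppose that an action passes through $j$ slow stages before reaching the reward. After $N$ rounds, only a fraction of about $N^j/P_j$ of its effect is visible. The averaged reward noise is $\sigma/\sqrt N$, and each of the $d$ directions must be resolved to accuracy $1/\sqrt d$. This requires $N^{2j+1}\gtrsim d\sigma^2P_j^2$. State noise accumulates to $\nu\sqrt N$ over the same window, which gives the last entry.

Two worst-case quantities will also appear:
$$W_n=\max\Big\{1,\ \tau\Big(\frac{d\sigma^2}{\tau}\Big)^{\frac1{2n+1}},\ \tau(d\nu^2\tau)^{\frac1{2n-1}}\Big\},\qquad V_n=\tau\Big(\frac{\sigma^2}{\tau}\Big)^{\frac1{4n+1}}.$$

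### 2.3 Regret Lower Bounds

The next results apply to all policies, including those that change action at every round. In both, $\mathcal U$ is the unit ball and the noise is Gaussian.

**Theorem 2.1 (Lower Bound).** Let $\tau_1\ge\dots\ge\tau_n\ge1$. There is a pair $(A,\omega)$, where $A$ has eigenvalues $1-1/\tau_k$, with the following property. For every policy, even one that knows $(A,\omega)$, some DLB with this pair satisfies Assumptions 2.1 and 2.2 with $\kappa=2$ and $\tau=2n\tau_1$, and has
$$\mathbb ER\ge\frac cn\min\big\{T,\ d(\sigma+\nu\tau_1)\sqrt T+\tau_1+dW\big\}.$$
The same statement holds for $\mathbb ER^{\rm off}$ without the additive term $\tau_1$.

The additive $\tau_1$ is the time that the system needs to respond to the optimal action, and even an oracle pays it. The offline regret does not contain this cost, but it does contain the cost of not knowing $A$.

**Theorem 2.2 (Lower Bound for Unknown Eigenvalues).** Let $\nu=0$ and $\tau\ge10n^2$. For every policy, some DLB of order $n$ satisfies Assumptions 2.1 and 2.2 with $\kappa=2$ and has
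$$\mathbb ER^{\rm off}\ge cn^{-2}\min\{T,V_n\}.$$

## 3. Algorithm

Our algorithm, *Scan–Calibrate–Test* (SCT), is a phased elimination method (Lattimore and Szepesvári, 2020, Chapter 22). It plays $2d$ representative actions briefly, waits for the steady state of only a few of them, and interpolates the values of the others. It uses three ingredients.

**Spanners.** Every nonempty compact $S\subset\mathbb R^m$ contains points $v_1,\dots,v_{2m}$, possibly repeated, such that every $v\in S$ equals $\sum_i\alpha_i(v)v_i$, where $\alpha$ is linear and $\|\alpha(v)\|\le1$ (Lemma A.2). We call these points a *spanner* of $S$.

**Waiting.** Given a list of $r$ actions and $\gamma\in(0,1)$, the routine $\mathrm{Wait}(\text{list},\gamma)$ plays the list cyclically for $H+rK$ rounds, where
$$H=\lceil\tau\log(4r\kappa/\gamma)\rceil,\qquad K=\lceil8\iota r\bar\sigma^2/\gamma^2\rceil,\qquad\iota=5\log(2T).$$
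It returns the sum of the last $rK$ rewards divided by $K$. This estimates the sum of the values of the listed actions. An empty list returns $0$.

**Signatures.** For integers $p,N\ge1$, let $\psi(z)=(1+z+\dots+z^{N-1})/N$ and
$$f_k(z)=\psi(z)^{p+1}(z-1)^k,\qquad0\le k\le p.$$
These polynomials have degree less than $(p+1)N$. To record a *$(p,N)$-signature* of an action, hold it for $(p+1)N$ rounds, collect the rewards in a vector $Y$, and return $\phi=(\langle f_k,Y\rangle)_{k=0}^p$. Thus $\phi$ lists the smoothed derivatives of the reward.

---

**Algorithm 1: SCT.** Set $\mathcal V=\mathcal U$. For $\ell=1,\dots,\lceil\log_2T\rceil$, set $\Delta=2^{-\ell}$ and $\gamma=\Delta/(16\sqrt{d\iota})$, and do the following.

1. Choose a spanner $a_1,\dots,a_{2d}$ of $\mathcal V$, with coefficient map $\alpha$.
2. Sort the following estimators by their durations, which are deterministic.
   - *Persist.* Set $\widehat J_i=\mathrm{Wait}(a_i,\gamma)$ for every $i$.
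   - *Extrapolate$(p,N)$*, for all powers of two $p,N\in[T]$. Record a $(p,N)$-signature $\phi^i$ of every $a_i$. Choose *anchors* $b_1,\dots,b_{2p+2}$ among the $a_i$ whose signatures form a spanner of $\{\phi^i\}$, with coefficient map $\beta$. Obtain $g_j=\mathrm{Wait}(b_j,\gamma/(5\sqrt p))$ for every $j$, and set $\widehat J_i=\sum_j\beta_j(\phi^i)g_j$.
3. Run the estimators, shortest first, until one passes the following *test*. Draw $\lceil6\iota\rceil$ fresh uniform vectors $\zeta\in\{\pm1\}^{2d}$, and require for each that
$$\Big|\mathrm{Wait}\big((a_i)_{\zeta_i=1},\tfrac\Delta{16}\big)-\mathrm{Wait}\big((a_i)_{\zeta_i=-1},\tfrac\Delta{16}\big)-\sum_i\zeta_i\widehat J_i\Big|\le\frac\Delta4 .$$
4. Set $\widehat J(u)=\sum_i\alpha_i(u)\widehat J_i$. Keep in $\mathcal V$ the actions with $\widehat J(u)\ge\max_{\mathcal V}\widehat J-2\Delta$.

After the last phase, or if no estimator passes, play any action of $\mathcal V$. Stop after round $T$.

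---

Each repetition of the test checks all $2d$ estimates with only two waits. This is what makes the search over the unknown order affordable.

### 3.1 Concentration of the Signatures

Consider the normalized characteristic polynomial
$$q(z)=\frac{\det(zI-A)}{\det(I-A)}=\prod_{k=1}^n\Big(1+\frac{z-1}{1-\lambda_k}\Big)=\sum_{k=0}^nq_k(z-1)^k .$$
The $q_k$ are real and $q_0=1$. Moreover, $|q_k|$ is at most the $k$-th elementary symmetric function of $\tau_1,\dots,\tau_n$.

**Lemma 3.1 (Concentration).** With probability at least $1-1/(2T)$, the following hold for all routines completed by round $T$.

(i) Every call $\mathrm{Wait}(\text{list},\gamma)$ returns $\sum_{a\in\text{list}}J(a)$ up to an error of at most $\gamma$.

(ii) Every $(p,N)$-signature $\phi$ of an action $u$ satisfies, for $0\le l\le p-n$,
$$\Big|\sum_{k=0}^nq_k\phi_{k+l}-J(u)\mathbf 1\{l=0\}\Big|\le\Big(\frac2N\Big)^l\delta_{p,N},\qquad\delta_{p,N}=\sigma_{(p+1)N}\sqrt{\frac{2\iota}N}\prod_{k=1}^n\Big(1+\frac{2\tau_k}N\Big).$$

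For $l=0$, the lemma says that one linear functional converts every signature into a steady-state value. The functional depends neither on the action nor on the state left by earlier actions. Hence a few anchors suffice for calibration, and $A$ never has to be identified.

### 3.2 Regret Analysis

**Theorem 3.2 (Upper Bound).** Under Assumptions 2.1 and 2.2, SCT simultaneously satisfies
$$\mathbb ER\le\widetilde O\big(n^7(d\bar\sigma\sqrt T+\tau+dW)\big)\qquad\text{and}\qquad\mathbb ER\le\widetilde O\big(d\bar\sigma\sqrt T+d\tau\big).$$

*Proof Sketch.* Any estimator that passes the test is accurate enough for elimination, even if it guessed the wrong order. Extrapolate passes when $p$ is about $n$ and $N\approx d\bar\sigma^2\Delta^{-2}+W\Delta^{-2/3}$. Each round of the phase costs $O(\Delta)$, so the second part of $N$ contributes about $dW\Delta^{1/3}$. Persist always passes, which gives the second bound.

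Let $\mathfrak R_n$ and $\mathfrak R_n^{\rm off}$ be the minimax expected regret and offline regret over DLBs of order at most $n$ with $\kappa=2$, for the worst action set in $\mathbb R^d$.

**Corollary 3.3 (Minimax Regret).** If $\tau\ge2n$, then
$$\mathfrak R_n\approx\min\big\{T,\ d(\sigma+\nu\tau)\sqrt T+\tau+dW_n\big\}.$$
For $\sigma=1$ and $\nu=0$, the hidden power of $n$ can be replaced by a power of $\log(e\tau)$.

The order matters when $d\bar\sigma^2<\tau$, that is, when settling is slower than averaging out the noise. For example, take $\sigma=1$, $\nu=0$, $d=\sqrt\tau$ and $T=d\tau$. Waiting once in each direction uses the entire horizon. Nevertheless, the minimax regret is $T^{1-1/(6n+3)}$ up to logarithms. It is $T^{8/9}$ with one hidden variable and $T^{14/15}$ with two.

**Remark (Comparison of the Bounds).** Theorems 2.1 and 3.2 match for each individual spectrum in $[0,1)$, up to logarithms and a power of $n$. Knowing the dynamic matrix therefore does not improve the rate. The bound for DynLin-UCB, where $\nu=\sigma$, is $\widetilde O(d\sigma\tau\sqrt T+\tau^{3/2}\sqrt{dT}+\tau^2)$. It is nontrivial only for $T\gtrsim d\tau^3$, however small the noise is.

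### 3.3 Learning before the Steady State

SCT still waits for its anchors and tests. If a bound $n$ on the order is known, the tests are unnecessary, and the anchors can also be extrapolated.

Given a $(2n,N)$-signature $\phi$ of $u$ and a vector $c\in\mathbb R^{n+1}$, define
$$m_l(c)=\sum_{k=0}^nc_k\phi_{k+l},\qquad\Psi(c)=\sum_{l=1}^n\binom nl\tau^l|m_l(c)|.$$
Let $\widehat q$ minimize $\Psi$ subject to $c_0=1$ and $|c_k|\le\binom nk\tau^k$. This is a linear program.

**Lemma 3.4 (Extrapolation of a Single Transient).** On the event of Lemma 3.1,
$$|m_0(\widehat q)-J(u)|\le2(1+2\tau/N)^n\,\delta_{2n,N}.$$

The lemma needs no separation between eigenvalues, and $\widehat q$ need not be close to $(q_k)$.

**Theorem 3.5 (Minimax Offline Regret).** If $\nu=0$ and $\tau\ge10n^2$, then
$$\mathfrak R_n^{\rm off}\approx\min\big\{T,\ d\sigma\sqrt T+dW_n+V_n\big\}.$$

For fixed $n,d,\sigma$ and target accuracy, the algorithm in the proof finds a near-optimal action in $\widetilde O(\tau^{4n/(4n+1)})$ rounds. With $T=\tau$, this is a vanishing fraction of a single settling time.

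## 4. Related Works

**Bandits with Delay or Memory.** Switching rarely (Abbasi-Yadkori et al., 2011) makes the cost of waiting additive. Pike-Burke et al. (2018) obtain the number of arms times the mean delay under anonymous feedback. Liu and Jia (2026) prove the rate $\widetilde\Theta(\sigma d\sqrt T+dM)$ for linear bandits with a known memory map of length $M$. The second bound of Theorem 3.2 is the analogue for DLBs and rests on the same idea. Our contribution is to go below this product of dimension and memory, and to find the optimal replacement. Schlisselberg et al. (2026) obtain a dimension-free cost for loss-independent delays, but their observations are labelled with the round that produced them. Hwang et al. (2026) obtain $\widetilde O(\sqrt T)$ regret for latent linear dynamics with bilinear rewards by truncating the memory.

**Surrogate Outcomes.** Predicting long-term outcomes from short-term statistics is the surrogate-index approach of Athey et al. (2019). McDonald et al. (2023) use short-term outcomes in bandits, with a model fitted to historical data. Mann et al. (2019) show that proxies can turn a product of delay and problem size into a sum in full-information prediction. In a DLB, the surrogate is valid by the Cayley–Hamilton theorem, and we determine how long it must be observed.

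**Transients of Linear Systems.** Process control has long used transient measurements for steady-state optimization; see François and Bonvin (2014). We know of no minimax rates in that literature. Our signatures are discrete modulating functions (Shinbrot, 1957). The estimator of Lemma 3.4 is a constrained version of the Prony–Shanks transformation (Shanks, 1955). The doubling from $2n$ to $4n$ parallels the cost of an unknown support in super-resolution (Donoho, 1992).

**Other Tools.** Volumetric spanners are due to Hazan and Karnin (2016), and the proof of Lemma A.2 follows Bhaskara et al. (2023). The test is a noisy form of the verification method of Freivalds (1977). The Gaussian prior in Lemma A.1 follows Rusmevichientong and Tsitsiklis (2010).

## 5. Discussion and Conclusions

The cost of exploring one direction in a DLB is set by the dwell time (1), which depends on the slow eigenvalues through their product. The spectral radius alone does not determine it. Holding every action to its steady state is optimal for systems of large order, and can be polynomially wasteful for systems of small order.

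We have not optimized the powers of $n$. The lower bound for individual spectra covers eigenvalues in $[0,1)$, whereas the upper bound and the minimax rates cover all stable spectra. We do not know whether the rate of Theorem 3.5 can be attained without a bound on the order. Particular action sets, such as the simplex, may also admit a better dependence on $d$.

## A. Proofs and Derivations

### A.1 Proofs of Section 2

We first show that no policy can learn through a filter that is close to a matrix of low rank.

**Lemma A.1.** Let $G$ be a lower triangular $T_0\times T_0$ matrix, and let $\varsigma>0$ and $0<\mu\le1/8$. A learner chooses the rows $u_1,\dots,u_{T_0}$ of a matrix $U$ sequentially from the unit ball. After choosing $u_t$, it observes $o_t=(GUh)_t+\varsigma Z_t$, where the $Z_t$ are independent standard Gaussians. Suppose that $G=G'+G''$, with
$$\operatorname{rank}G'\le d/32,\qquad\mu^2\|G''\|^2T_0\le d^2\varsigma^2/32 .$$
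Then, for some $\|h\|\le1$, we have $\mathbb E\sum_{t\le T_0}(\|h\|-\langle h,u_t\rangle)\ge\mu T_0/4$.

*Proof.* Draw $h\sim\mathcal N(0,\mu^2I/d)$. Row $t$ of $GU$ is known before $o_t$ is observed. Hence the final posterior is Gaussian, with some mean $\widehat h$ and with covariance $\frac{\mu^2}d(I+S)^{-1}$, where
$$S=\frac{\mu^2}{d\varsigma^2}(GU)^\top GU.$$
Let $s_1\ge s_2\ge\dots$ be the eigenvalues of $S$, and let $r=\operatorname{rank}G'$. By the Eckart–Young theorem, on every trajectory,
$$\sum_{i>r}s_i\le\frac{\mu^2}{d\varsigma^2}\|G''U\|_F^2\le\frac{\mu^2\|G''\|^2T_0}{d\varsigma^2}\le\frac d{32}.$$
The law of total variance gives
$$\mathbb E\|\widehat h\|^2=\frac{\mu^2}d\,\mathbb E\sum_i\frac{s_i}{1+s_i}\le\frac{\mu^2}d\Big(r+\frac d{32}\Big)\le\frac{\mu^2}{16}.$$
Therefore $\mathbb E\langle h,u_t\rangle=\mathbb E\langle\widehat h,u_t\rangle\le\mu/4$ for all $t\le T_0$. Also $\mathbb E\|h\|\ge\mathbb E\|h\|_1/\sqrt d\ge3\mu/4$, so the Bayes regret is at least $\mu T_0/2$. The event $\|h\|>1$ contributes at most $2T_0\mathbb E\|h\|^2\le\mu T_0/4$. ∎

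**Proof of Theorem 2.1.**

*The instances.* Let $A_{kk}=1-1/\tau_k$ and $A_{k,k+1}=1/\tau_k$, with all other entries zero. Let $\omega=e_1$ and $x_1=0$. The noises are independent, with $\eta_t\sim\mathcal N(0,\sigma^2)$ and $\epsilon_t\sim\mathcal N(0,\nu^2e_1e_1^\top)$. For $\|h\|\le1$, we use the following families:

- family $0$ has $\theta=h$ and $B=0$;
- family $j\in[n]$ has $\theta=0$ and $B=e_jh^\top/\tau_j$.

In family $j$, the signal $\langle h,u_t\rangle$ passes through stages $j,j-1,\dots,1$. Stage $k$ applies the operator $G_k$ of convolution with the geometric law on $\{1,2,\dots\}$ of mean $\tau_k$. In every family, $J(u)=\langle h,u\rangle$ and the noise-free states lie in $[-1,1]^n$.

The matrix $A$ is the transition matrix of a chain that advances with probability at least $1/\tau_1$ per step and is killed after at most $n$ advances. Thus every row sum of $A^s$ is at most
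$$\Pr(\mathrm{Bin}(s,1/\tau_1)<n)\le\min\{1,2^ne^{-s/(2\tau_1)}\}\le2e^{-s/(2n\tau_1)}.\tag{2}$$
The first step is Markov's inequality for $2^{-\mathrm{Bin}}$, and the second uses $\min\{1,x\}\le x^{1/n}$. This verifies the decay bounds of Assumption 2.2, in fact for every $\omega$ with $\|\omega\|_1\le1$.

*The two regrets.* In each family, $\mathbb Ey_t$ is the convolution of $\mathbb EJ(u_t)$ with a probability law. If $\Gamma$ is its distribution function, then
$$\mathbb ER=\sum_{t\le T}\Big[(1-\Gamma(T-t))J^*+\Gamma(T-t)\,\mathbb E\big(J^*-J(u_t)\big)\Big].$$
Since $0\le J^*-J(u_t)\le2J^*$, we get $\mathbb ER\ge\frac12\mathbb ER^{\rm off}$. In family $1$ with $\|h\|=1$, we also get
$$\mathbb ER\ge\sum_{s<T}(1-1/\tau_1)^s\ge c\min\{T,\tau_1\}.$$
It remains to force each of the other terms separately in the offline regret. Some $h=\pm e_1$ forces expected offline regret at least $1$ in the first round. This covers the cases below in which rounding gives $T_0=0$.

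*Two reductions to Lemma A.1.* A learner in that lemma can simulate a DLB policy in family $j$ in either of the following ways.

(a) Take $G=G_1\cdots G_j$ and $\varsigma=\sigma$. The learner generates the state noise itself and adds its contribution to $o_t$ to obtain $y_t$.

(b) If $\nu>0$ and $j\ge1$, take $G=G_2\cdots G_j$ and $\varsigma=\nu\tau_1$. The first state coordinate obeys $x^{(1)}_{t+1}=(1-1/\tau_1)x^{(1)}_t+o_t/\tau_1$. The learner computes it and adds its own reward noise.

Empty products equal $I$.

*The $\sqrt T$ terms.* Use (a) with $j=0$, or (b) with $j=1$. Take $G'=0$, $T_0=T$ and $\mu=\min\{1/8,d\varsigma/\sqrt{32T}\}$. Lemma A.1 gives regret at least $c\min\{T,d\varsigma\sqrt T\}$.

*The term $dW$.* Take $\mu=1/8$. If $W=1$, use family $0$ with $G'=I$ and $T_0=\min\{T,\lfloor d/32\rfloor\}$.

Otherwise, choose the index $j$ and the reduction that correspond to the maximum in (1). Then $G$ consists of $i\le n$ stages whose means have a product $\Pi$ satisfying $W^{2i+1}=d\varsigma^2\Pi^2$. Put
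$$D=\lfloor W\rfloor,\qquad T_0=\min\{T,\lfloor dD/(32n)\rfloor\}.$$
Split time into consecutive windows of length $D$. Let $G''$ be the corresponding block diagonal part of $G$, and let $G'=G-G''$.

Earlier inputs affect a window only through the $i$-dimensional state at its start, and the first window has no earlier inputs. Hence $\operatorname{rank}G'\le iT_0/D\le d/32$.

By Young's inequality, $\|G''\|$ is at most the probability that the sum of the $i$ independent geometric variables is less than $D$. This probability is at most $D^i/\Pi$. Consequently,
$$\|G''\|^2T_0\le\frac{dD^{2i+1}}{32\,\Pi^2}\le\frac{d^2\varsigma^2}{32}.$$
Lemma A.1 gives offline regret at least $T_0/32$ by round $T_0$. The offline regret is nondecreasing in time, which completes the proof. ∎

**Proof of Theorem 2.2.** Let $r_+=2n/\tau$ and $r_-=(4n+1)r_+\le10n^2/\tau\le1$. A stage with mean $1/r_\pm$ has transfer function $F_\pm(z)=r_\pm/(z-1+r_\pm)$. Partial fractions give
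$$F_+F_-=\Big(1+\frac1{4n}\Big)F_+-\frac1{4n}F_- .$$
Applying this identity to a mixed monomial lowers its degree by one and multiplies the $\ell_1$ norm of its coefficients by $1+1/(2n)$. Repeating it yields
$$F_+^nF_-^n=Q_+(F_+)-Q_-(F_-).$$
Here $Q_\pm$ are polynomials of degree at most $n$ without constant term, and $\|Q_+\|_1+\|Q_-\|_1\le e$. Evaluation at $z=1$ gives $Q_+(1)-Q_-(1)=1$.

Consider two DLBs, driven by the first coordinate of the action, with transfer functions
$$\frac18-\frac{Q_+(1)}4+\frac{Q_\pm(F_\pm)}4 .$$
Both have $x_1=0$ and reward noise $\mathcal N(0,\sigma^2)$. Each is realized by the cascade of the previous proof, with all means equal to $1/r_\pm$ and the input at stage $n$. Indeed, the state coordinates have transfer functions $F_\pm^n,\dots,F_\pm$, so we can take $\|\omega\|_1\le e/4$. The values are $J_\pm(u)=\pm\langle e_1,u\rangle/8$, and (2) gives Assumption 2.2.

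The two transfer functions differ by $F_+^nF_-^n/4$. Under the same actions, the mean rewards up to round $T_0$ therefore differ by at most $(r_-T_0)^{2n}/4$. Take
$$T_0=\min\big\{T,\ \lfloor(\sigma^2r_-^{-4n})^{1/(4n+1)}\rfloor\big\}.$$
By the chain rule, the KL divergence between the two histories of length $T_0$ is at most $T_0(r_-T_0)^{4n}/(32\sigma^2)\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. The two expected offline regrets thus sum to at least
$$\frac18\sum_{t\le T_0}\big(2-\mathbb E_+\langle e_1,u_t\rangle+\mathbb E_-\langle e_1,u_t\rangle\big)\ge\frac{7T_0}{32}.$$
They also sum to at least $1/4$ because of the first round. Finally, $(\sigma^2r_-^{-4n})^{1/(4n+1)}\ge V_n/(10n^2)$. ∎

### A.2 Proofs of Section 3

Let $\bar x_t$ and $\bar y_t$ be the state and reward of the noise-free system under the realized actions, so that $\mathbb Ey_t=\mathbb E\bar y_t$. Put $x(u)=(I-A)^{-1}Bu$ and $v^\top=\omega^\top(I-A)^{-1}$. Direct substitution gives
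$$\bar y_t-J(u_t)=\langle\omega,\bar x_t-x(u_t)\rangle=\langle v,\bar x_t-\bar x_{t+1}\rangle.\tag{3}$$
The state bound in Assumption 2.2 extends to limits of reachable states, which include steady states and periodic orbits. Since $\sum_{s\ge0}e^{-s/\tau}\le2\tau$, we also have $|\langle v,\bar x_t\rangle|\le2\kappa\tau$. Summing (3) gives
$$|\mathbb ER-\mathbb ER^{\rm off}|\le\min\{2\kappa T,\ 4\kappa\tau\}.\tag{4}$$

**Lemma A.2 (Spanners).** Every nonempty compact $S\subset\mathbb R^m$ has a spanner.

*Proof.* Work in the span of $S$, of dimension $r\le m$; the case $r=0$ is trivial. Choose $v_1,\dots,v_{2m}\in S$ to maximize $\det\Sigma$, where $\Sigma=\sum_iv_iv_i^\top$. Put $\alpha_i(v)=v_i^\top\Sigma^{-1}v$. Then $v=\sum_i\alpha_i(v)v_i$ and $\|\alpha(v)\|^2=v^\top\Sigma^{-1}v$.

Replacing $v_i$ by $v\in S$ multiplies the determinant by
$$(1-\|\alpha(v_i)\|^2)(1+\|\alpha(v)\|^2)+\alpha_i(v)^2,$$
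which must be at most $1$. Summing over $i$ and using $\sum_i\|\alpha(v_i)\|^2=r$ gives $\|\alpha(v)\|^2\le r/(2m-r+1)\le1$. ∎

**Lemma A.3 (Calibration).** Suppose that each action $u$ in a family carries a vector $\phi(u)\in\mathbb R^{p+1}$, and that some linear functional $\Lambda$ satisfies $|\Lambda\phi(u)-J(u)|\le\gamma'$ on the family. Let $b_1,\dots,b_{2p+2}$ be members whose vectors form a spanner, with coefficient map $\beta$. If $|g_j-J(b_j)|\le\gamma'$ for all $j$, then every member $u$ satisfies
$$\Big|\sum_j\beta_j(\phi(u))g_j-J(u)\Big|\le5\sqrt p\,\gamma'.$$

*Proof.* The difference equals
$$\sum_j\beta_j(\phi(u))\big(g_j-\Lambda\phi(b_j)\big)+\Lambda\phi(u)-J(u).$$
Its absolute value is at most $(2\sqrt{2p+2}+1)\gamma'\le5\sqrt p\,\gamma'$. ∎

**Proof of Lemma 3.1.** For a fixed starting round $t$, define
$$\xi_s=\eta_{t+s}+\sum_{r=0}^{s-1}\omega^\top A^{s-1-r}\epsilon_{t+r}.$$
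Fix $w=(w_0,\dots,w_{L-1})$. By Young's inequality, the coefficients of the state noises in $\langle w,\xi\rangle$ have total Euclidean norm at most
$$\|w\|\sum_{s<L}\|\omega^\top A^s\|\le\|w\|\,\kappa\min\{L,2\tau\}.$$
Assumption 2.1 and the tower rule then give, with probability at least $1-2e^{-\iota}$,
$$|\langle w,\xi\rangle|\le\sqrt{2\iota}\,\sigma_L\|w\|.\tag{5}$$
We require (5) in two sets of cases:

- for $t=1$ and the indicator of every interval within the horizon;
- for $w=f_lq$ and $L=(p+1)N$, for every $(t,p,N,l)$ with $0\le l\le p-n$ whose window fits within the horizon.

These are at most $2T^4$ deterministic choices, so the failure probability is at most $1/(2T)$.

(i) Suppose that the call starts at round $t$. Let $x^\circ$ be the starting point of the periodic noise-free orbit for the list. By (3), any $r$ consecutive rewards on this orbit sum to $\sum_{a\in\text{list}}J(a)$. After $s$ rounds, the actual noise-free reward differs from the reward on the orbit by $|\omega^\top A^s(\bar x_t-x^\circ)|\le2\kappa e^{-s/\tau}$. The sequence $\xi$ with starting round $1$ is exactly $y-\bar y$. By (5), the total error is therefore at most
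$$2r\kappa e^{-H/\tau}+\bar\sigma\sqrt{2\iota r/K}\le\gamma.$$

(ii) While $u$ is held from round $t$, we have
$$Y_s=J(u)+\omega^\top A^s(x_t-x(u))+\xi_s.$$
For $w=f_lq=\sum_kq_kf_{k+l}$, it follows that
$$\sum_kq_k\phi_{k+l}=J(u)\,w(1)+\omega^\top w(A)(x_t-x(u))+\langle w,\xi\rangle .$$
Here $w(1)=\mathbf 1\{l=0\}$, and $w(A)=0$ by the Cayley–Hamilton theorem.

Next, $f_k=\psi^{p+1-k}\big((z^N-1)/N\big)^k$, with $\|\psi\|=N^{-1/2}$ and $\|\psi\|_1=1$. Young's inequality gives $\|f_k\|\le N^{-1/2}(2/N)^k$. Thus
$$\|w\|\le N^{-1/2}(2/N)^l\prod_{k=1}^n(1+2\tau_k/N),$$
and (5) finishes the proof. ∎

**Proof of Theorem 3.2.**

*The test.* Condition on the history at the start of a test, and let $E_i=\widehat J_i-J(a_i)$. Since $\mathbb E\langle\zeta,E\rangle^4\le3\|E\|^4$, the Paley–Zygmund inequality gives
$$\Pr\big(|\langle\zeta,E\rangle|\ge\|E\|/2\big)\ge3/16.$$
Hence, except with probability $e^{-\iota}$, this happens for some drawn $\zeta$. By Hoeffding's inequality, all drawn $\zeta$ satisfy $|\langle\zeta,E\rangle|\le\sqrt{2\iota}\|E\|$, except with probability $2\lceil6\iota\rceil e^{-\iota}$.

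There are at most $T$ tests. These events and that of Lemma 3.1 therefore hold together with probability at least $1-1/T$. Their failure adds at most $2$ to $\mathbb ER^{\rm off}$, so we assume that they hold.

Each tested discrepancy is within $\Delta/8$ of $|\langle\zeta,E\rangle|$. This has two consequences:

- if $\|E\|>\Delta$, some discrepancy exceeds $3\Delta/8$, and the test fails;
- if $\max_i|E_i|\le\gamma$, every discrepancy is at most $2\gamma\sqrt{d\iota}+\Delta/8=\Delta/4$, and the test passes.

*Elimination.* An estimator that passes satisfies $|\widehat J(u)-J(u)|=|\langle\alpha(u),E\rangle|\le\Delta$ on $\mathcal V$. An optimal action therefore survives, and every survivor has gap at most $4\Delta$. Consequently, every action played in a phase with parameter $\Delta$ has gap at most $8\Delta$. The rounds after the last phase cost at most $4$ in total.

*Estimators that pass.* Persist passes by Lemma 3.1(i). For Extrapolate, let
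$$M=C\kappa^2n^5\iota^2\big(d\bar\sigma^2\Delta^{-2}+W\Delta^{-2/3}\big)\ge W,$$
and take powers of two $p\in[n,2n)$ and $N\in[2nM,4nM)$. Then $L=(p+1)N\le8n^2M$. We use the inequality
$$1+x/n\le(1+1/n)\max\{1,x\}\tag{6}$$
with $x=\tau_k/M$. Setting $P_0=1$, we obtain
$$\delta_{p,N}\le e\sqrt\iota\,\sigma_L\max_{0\le j\le n}P_jM^{-j-1/2}.$$
For $j=0$, use $\sigma_L\le\bar\sigma$. For $j\ge1$, use $\sigma_L\le\sigma+8\kappa n^2\nu M$. By (1) and $M\ge W$,
$$\sigma P_jM^{-j-1/2}\le\frac{(W/M)^{3/2}}{\sqrt d}\quad(j\ge1),\qquad\nu P_jM^{-j+1/2}\le\frac{(W/M)^{3/2}}{\sqrt d}\quad(j\ge2).$$
The remaining term satisfies $\nu P_1M^{-1/2}\le\bar\sigma M^{-1/2}$. Altogether,
$$\delta_{p,N}\le9e\kappa n^2\sqrt\iota\,\Big(\frac{\bar\sigma}{\sqrt M}+\frac{(W/M)^{3/2}}{\sqrt d}\Big)\le\frac{18e\,\Delta}{\sqrt{Cnd\iota}}\le\frac\gamma{5\sqrt p}$$
for a large enough absolute constant $C$. Lemmas 3.1 and A.3 give $\max_i|E_i|\le\gamma$, so Extrapolate$(p,N)$ passes.

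*Durations.* A test lasts $\widetilde O(\tau+d+d^2\bar\sigma^2\Delta^{-2})$ rounds. Persist lasts
$$\widetilde O\big(d\tau+d^2\bar\sigma^2\Delta^{-2}\big)\tag{7}$$
rounds. The Extrapolate estimator just constructed lasts
$$2d(p+1)N+\widetilde O\big(p\tau+p^2d\bar\sigma^2\Delta^{-2}\big)=\widetilde O\big(n^7(\tau+d^2\bar\sigma^2\Delta^{-2}+dW\Delta^{-2/3})\big)\tag{8}$$
rounds. There are $O(\log^2T)$ estimators, and they are run shortest first. The number of rounds played in the phase is therefore bounded by $T$ and, up to logarithms, by each of (7) and (8). If $p>T$ or $N>T$, the constructed estimator is not on the list, but then (8) exceeds $T$ and the bound still holds.

Multiply the phase length by $8\Delta$ and use
$$\Delta\min\{T,d^2\bar\sigma^2\Delta^{-2}\}\le d\bar\sigma\sqrt T.$$
Summing over the phases proves both bounds for $\mathbb ER^{\rm off}$. Inequality (4) transfers them to $\mathbb ER$. ∎

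**Proof of Corollary 3.3.** The lower bound is Theorem 2.1 with every $\tau_k=\tau/(2n)$.

For the upper bound, (4) gives $\mathbb ER=O(T)$. Suppose first that $d\bar\sigma^2\le\tau$. The nontrivial entries of (1) are at most $\tau(d\sigma^2/\tau)^{1/(2j+1)}$ and $\tau(d\nu^2\tau)^{1/(2j-1)}$. Both expressions are nondecreasing in $j$, so $W\le W_n$ and the first bound of Theorem 3.2 applies. If $d\bar\sigma^2>\tau$, then $\min\{T,d\tau\}\le d\bar\sigma\sqrt T$, and the second bound applies.

Finally, let $\sigma=1$, $\nu=0$ and $n_0=\lceil\log\tau\rceil$. Only $n>n_0$ needs an argument. For every $m\ge n_0$, we have $\tau/\sqrt e\le W_m\le\max\{d,\tau\}$. Since $\min\{T,d^2\}\le d\sqrt T$, the stated rate at order $m$ is within a constant factor of $\min\{T,d\sqrt T+d\tau\}$. Apply the lower bound at order $n_0$ and the second upper bound. ∎

**Proof of Lemma 3.4.** Write $\mathbf q=(q_0,\dots,q_n)$, which is feasible for the linear program. The matrix $(\phi_{k+l})_{k,l=0}^n$ is symmetric, so
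$$\sum_{l=0}^nq_l\,m_l(\widehat q)=\sum_{l=0}^n\widehat q_l\,m_l(\mathbf q).$$
Isolating the terms with $l=0$ gives
$$|m_0(\widehat q)-m_0(\mathbf q)|\le\Psi(\widehat q)+\Psi(\mathbf q)\le2\Psi(\mathbf q).$$
Lemma 3.1(ii) gives $\Psi(\mathbf q)\le((1+2\tau/N)^n-1)\,\delta_{2n,N}$ and $|m_0(\mathbf q)-J(u)|\le\delta_{2n,N}$. The claim follows from the triangle inequality. ∎

**Proof of Theorem 3.5.** The lower bound combines Theorem 2.2 with the offline part of Theorem 2.1, taking $\tau_k=\tau/(2n)$.

For the upper bound, we may assume that the order is exactly $n$, by adding decoupled coordinates with eigenvalue $0$. Keep steps 1 and 4 of SCT, with $\widehat J$ now obtained as follows. Put $\gamma'=\Delta/(5\sqrt n)$, and let $N,N'$ be the least positive integers such that
$$\sigma\sqrt{\frac{2\iota}N}\Big(1+\frac{2\tau}N\Big)^n\le\frac{\gamma'}{\sqrt{2d}},\qquad2\sigma\sqrt{\frac{2\iota}{N'}}\Big(1+\frac{2\tau}{N'}\Big)^{2n}\le\gamma'.$$
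We work on the event of Lemma 3.1.

1. Record an $(n,N)$-signature $\phi^i$ of every $a_i$, and define $\phi(u)=\sum_i\alpha_i(u)\phi^i$ on $\mathcal V$. Since $\|\alpha(u)\|_1\le\sqrt{2d}$, we have $|\langle\mathbf q,\phi(u)\rangle-J(u)|\le\gamma'$ on all of $\mathcal V$.
2. Choose $2n+2$ anchors in $\mathcal V$ whose images form a spanner of $\phi(\mathcal V)$. Estimate the value of each anchor from a $(2n,N')$-signature. By Lemma 3.4, each error is at most $\gamma'$.
3. Define $\widehat J$ by interpolation. By Lemma A.3, $|\widehat J-J|\le\Delta$ on $\mathcal V$.

As before, every action played in the phase has gap at most $8\Delta$. Inequality (6), with $m$ in place of $n$, gives $(1+2\tau/N)^m\le e\max\{1,2m\tau/N\}^m$. Hence
$$N=\widetilde O\big(n(d\sigma^2\Delta^{-2}+W_n\Delta^{-2/3})\big),\qquad N'=\widetilde O\big(n(1+\sigma^2\Delta^{-2}+V_n\Delta^{-2/5})\big).$$
The phase lasts $2d(n+1)N+(2n+2)(2n+1)N'$ rounds. Truncating this length at $T$, multiplying by $8\Delta$ and summing over the phases yields
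$$\mathbb ER^{\rm off}\le\widetilde O\big(n^3(d\sigma\sqrt T+dW_n+V_n)\big).$$
Together with $R^{\rm off}\le2T$, this completes the proof. ∎
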